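# The Cost of Replacing HTN-Based Knowledge by Procedural Knowledge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Son, Baral, Tran and McIlraith add partially ordered task networks to GOLOG-style control knowledge, arguing informally that procedural constructs, concurrency included, express partial orders poorly. We measure the cost of doing without such networks. We consider ground, test-free programs that generate exactly the orderings of a network of $k$ distinct actions. With sequence, choice, interleaving and possibly recursive procedures, the worst-case minimum size is $2^{k-\Theta(\sqrt k)}$. If networks of at most $j$ tasks are also allowed, size $2^{k-j-O(k^{2/3})}$ can still be necessary. With neither procedures nor networks, the worst-case size lies between $(1+\sqrt3)^{k-o(k)}$ and $(1+\sqrt5)^{k+o(k)}$. This is exponentially smaller than the $4^{k-o(k)}$ known to be necessary without interleaving.

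## 1. Introduction and Motivation

Control knowledge tells a planner which action sequences deserve attention. Son et al. [2006] encode temporal, procedural and HTN-based control knowledge in answer set planning. Their HTN construct consists of a set of tasks and constraints on their order. To motivate it, they observe that a procedural description appears to require a list of the permitted orders, and they remark that the concurrency operator of ConGolog [De Giacomo et al. 2000] is of little help. They give no lower bound.

There are reasons to doubt that the list is necessary. Procedures can share common parts of it. Moreover, Son et al. read $p\parallel q$ as a choice between $p;q$ and $q;p$, whereas true interleaving describes all $k!$ orders of $k$ actions by an expression of linear size. One might therefore hope to compile networks away, or at least to break large networks into small ones, as one can with totally ordered networks.

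We show that both translations have exponential cost. We measure ground size, since it is the ground program that an answer set solver receives. We also require the translation to use the same actions and to work without testing the state. Some such requirement is needed: if fluents record which tasks are finished, a short loop suffices.

The contributions and the outline of the paper are as follows.

1. In Section 3.1 we give a network with $k$ tasks and $O(k)$ constraints that requires size $2^{k-6\sqrt k}$, even with interleaving and recursion.

2. In Section 3.2 we show that size $2^{k-\sqrt k/8}$ suffices for every network when $k$ is large. The worst-case saving over the usual subset construction is thus a factor $2^{\Theta(\sqrt k)}$.

3. In Section 3.3 we allow networks of at most $j$ tasks and prove the lower bound $2^{k-j-O(k^{2/3})}$. Reducing the largest network by any fixed percentage can therefore have exponential cost.

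4. In Section 4 we forbid procedures. Here interleaving does lower the base of the exponent, from $4$ to between $2.73$ and $3.24$.

All proofs are in Appendix A.

Among closely related work, Baral and Son [1999] introduce an HTN construct into ConGolog, and Gabaldon [2002] encodes networks using auxiliary fluents. The orders expressible by sequence and interleaving alone are the series-parallel orders [Valdes et al. 1982]. With choice, every order is expressible, and the question becomes one of size.

The closest size bounds concern the set of all permutations. Ellul et al. [2005] and Filmus [2011] prove exponential lower bounds for context-free grammars. Molina Lovett and Shallit [2018] show that the shortest regular expression has length $4^k k^{-(\log_2 k)/4+\Theta(1)}$. These bounds fail once interleaving is allowed. We know of no earlier superpolynomial lower bound for generating the orderings of a network in that case.

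Our first lower bound adapts the method of Ellul et al. and Filmus, which charges each word to a suitable vertex of its derivation tree. Our upper bounds use the recursion rules of Kangas et al. [2016], the matching argument of Kozma [2020], and the divide-and-conquer scheme of Molina Lovett and Shallit.

## 2. Preliminaries and Background

### 2.1 Task networks

A *network* is a finite strict partial order $P=(V,<)$ whose elements, called *tasks*, are distinct actions. We write $\mathrm{Lin}(P)$ for the set of words that list each task once and respect $<$. A subset $U\subseteq V$ carries the induced order, which defines $\mathrm{Lin}(U)$.

An *ideal* of $U$ is a downward closed subset of $U$. A task is *isolated in $U$* if it is comparable with no other member of $U$. Predecessors and successors need not be immediate.

### 2.2 Programs and traces

**Definition 2.1 (Program).** A *program* is a finite set of nodes, one of which is the root. Each node is one of the following, where the arguments $u_i$ are nodes:

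- an action, **null**, or **fail**;
- a choice $u_1\mid u_2$;
- a sequence $u_1;u_2$ or an interleaving $u_1\parallel u_2$;
- a *network node*, consisting of a list of arguments and a partial order $\prec$ on the positions of the list. It is declared either *blockwise* or *interleaved*.

Sequences, interleavings and network nodes are called *compositions*. The *size* of a program is its number of nodes.

Nodes may be shared, which models procedures, and may refer to each other cyclically, which models recursion. A program is *concurrent* if it has no network nodes. For $j\ge2$, it is *$j$-bounded* if each network node has at most $j$ arguments. A concurrent program is *procedure-free* if it is a tree.

**Definition 2.2 (Trace).** An *unfolding* $T$ is a finite tree obtained from the root by expanding each choice into one argument and each composition into all its arguments. Its leaves must be actions or **null**. The children of each composition vertex are ordered as follows:

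- for a sequence, the first precedes the second;
- for an interleaving, they are unordered;
- for an interleaved network, they are ordered by $\prec$;
- for a blockwise network, they are ordered by a linear extension of $\prec$, chosen as part of $T$.

For action leaves $x$ and $y$, write $x<_T y$ if, at their lowest common ancestor, the child containing $x$ precedes the child containing $y$. A *trace* of $T$ lists its action leaves in an order respecting the partial order $<_T$. A program *expresses* $P$ if the traces of its unfoldings are exactly $\mathrm{Lin}(P)$.

Choice, sequence and interleaving thus mean union, concatenation and shuffle. Blockwise networks are those of Son et al., and interleaved networks are those of standard HTN planning [Höller et al. 2016]. We do not consider ConGolog's priorities or interrupts.

**Example 2.3.** The network $a<c,\ b<c,\ b<d$ has five orderings. It is expressed by
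$$\big((a\parallel b);(c\parallel d)\big)\ \mid\ (b;d;a;c).$$

**Remark 2.4.** Consider the action theory with no fluents in which every action is executable. Every test is constant there, so a test, conditional or while loop can be replaced by **null**, **fail** or one of its branches. Our lower bounds therefore apply, in this theory, to programs containing those constructs. The programs in our upper bounds have no tests and work in every action theory.

## 3. Replacing Networks Using Procedures

The usual construction has one procedure for each set of unfinished tasks, and size $O(k2^k)$. We determine how much interleaving can save.

### 3.1 A lower bound

Our example has a chain of *milestones* and many *jobs*, each of which must be done between two given milestones.

**Definition 3.1.** Let $g\ge1$ and $1\le h<t$. The network $B(t,h,g)$ has milestones $c_1<\dots<c_{2t+h}$. A *window* is a pair $(l,r)$ with $1\le l\le t$ and $t+1\le r-l\le t+h$. For each of the $th$ windows there are $g$ jobs $x$, with the constraints $c_l<x<c_r$.

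Jobs with nested windows can be handled by nested interleavings. In this network, however, almost all pairs of windows overlap without nesting when $h$ is small. This forces a program to decide, at a single node, on the timing of almost every job.

**Theorem 3.2.** For every $k\ge16$ there is a network with $k$ tasks, given by $O(k)$ constraints, such that every $2$-bounded program expressing it has size at least $2^{k-6\sqrt k}$. In particular, this holds for every concurrent program expressing it.

*Proof.* See Appendix A.1. □

**Example 3.3.** The network $B(9,1,9)$ has 100 tasks and 180 constraints. By Lemma A.3, every concurrent program expressing it has at least $2^{63}$ nodes.

### 3.2 A matching upper bound

The term of order $\sqrt k$ cannot be removed. A network with many disjoint comparable pairs has few ideals. In a network with few such pairs, many tasks become available at the same moment, and interleaving can handle those tasks together.

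**Theorem 3.4.** For all sufficiently large $k$, every network with $k$ tasks is expressed by a non-recursive concurrent program of size at most $2^{k-\sqrt k/8}$.

*Proof.* See Appendix A.2. □

### 3.3 Using smaller networks

A totally ordered network can be split into binary sequences at linear cost. For partial orders, even a modest reduction in the number of tasks per network is expensive.

**Theorem 3.5.** There is a constant $\gamma$ such that, for all sufficiently large $k$, some network $P$ with $k$ tasks has the following property. For every $j\ge2$, every $j$-bounded program expressing $P$ has at least $2^{k-j-\gamma k^{2/3}}$ compositions.

*Proof.* See Appendix A.1. □

A ground HTN hierarchy without preconditions, whose methods have at most $j$ subtasks, is a $j$-bounded program with one composition per method. The theorem therefore bounds the number of methods of any such hierarchy that generates exactly $\mathrm{Lin}(P)$.

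## 4. Replacing Networks without Procedures

Procedure-free programs are regular expressions with interleaving. Omitting iteration loses nothing here, because a trace cannot repeat an action. Without interleaving, the network with no constraints already requires size $4^{k-o(k)}$ [Molina Lovett and Shallit 2018]. With interleaving, every network has a program exponentially smaller than this.

**Theorem 4.1.** Every network with $k\ge2$ tasks is expressed by a procedure-free program of size $(1+\sqrt5)^k\,k^{O(\log k)}$.

*Proof.* See Appendix A.3. □

The base $2$ of Section 3 is nevertheless out of reach.

**Definition 4.2.** The network $A(t,g)$ has milestones $a_1,\dots,a_t,a,b,b_1,\dots,b_t$, with $a_i<a<b<b_i$ for every $i$. For each $i$ it also has a *group* of $g$ jobs $x$, with $a_i<x<b_i$.

The milestones $a_i$ have too many orders to list. A program that does not list them must decide, for almost every job, whether it comes right after its own milestone $a_i$ or only after $a$. The same holds at the other end.

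**Theorem 4.3.** There are networks with $k$ tasks for which every procedure-free program expressing them has size at least $(1+\sqrt3)^{k-o(k)}$.

*Proof.* See Appendix A.4. □

## 5. Conclusion

For ground, test-free programs, the HTN construct of Son et al. gives an exponential gain that survives true interleaving, recursion and smaller networks. The worst-case cost of replacing it by a concurrent program is $2^{k-\Theta(\sqrt k)}$.

The lower bound also limits a family of counting algorithms. Kangas et al. [2016] count linear extensions by branching on minimal or maximal elements and splitting into connected components. A run that visits $s$ subproblems yields a concurrent program of size $O(ks)$. Hence every strategy for applying these rules visits $2^{k-O(\sqrt k)}$ subproblems on our example, although other methods count linear extensions in time $O^*(1.89^k)$ [Oka 2026].

We have not determined the exact base for procedure-free programs, nor the optimal dependence on $j$ in Theorem 3.5.

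## Appendix A - Proofs

Both lower bound arguments use the following two facts.

**Lemma A.1.** Let $T$ be an unfolding of a program that expresses $P=(V,<)$.

1. Each task occurs exactly once in $T$, and $<_T$ extends $<$.
2. The set of tasks below a vertex depends only on the program node of that vertex, and not on $T$.
3. Let $S$ be the set of tasks below a vertex, and let $y\notin S$. If $y<x$ for some $x\in S$, then $y$ precedes all of $S$ in every trace of $T$. If $x<y$ for some $x\in S$, then $y$ follows all of $S$.

*Proof.* Every linear extension of $<_T$ belongs to $\mathrm{Lin}(P)$, and a partial order is the intersection of its linear extensions. This gives (1).

For (2), replace the subtree at the vertex by a subtree at the same program node in any unfolding. The result is an unfolding, so by (1) the two subtrees contain the same tasks.

For (3), the definition of $<_T$ relates $y$ in the same way to all members of $S$. Now apply (1). □

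**Observation A.2.** Our lower bounds remain valid if unconstrained tasks are added to the network. Indeed, replacing the new actions by **null** turns a program for the larger network into a program for the original one.

### Appendix A.1 - Proofs of Theorems 3.2 and 3.5

**Lemma A.3.** A $j$-bounded program expressing $B(t,h,g)$ has at least
$$2^{\,g\,(th-h(h+1)-j+2)}$$
compositions.

*Proof.* A *pattern* declares each job either early or late. There are $2^{gth}$ patterns. For each pattern, fix a word in which a job with window $(l,r)$ lies between $c_l$ and $c_{l+1}$ if it is early, and between $c_{r-1}$ and $c_r$ if it is late. This word is an ordering of the network, so we can fix an unfolding of which it is a trace.

In that unfolding, take a lowest vertex with at least $t+h$ milestones below it. It is a composition. Each of its children has fewer than $t+h$ milestones, so at least two children contain milestones. Charge the pattern to the program node of this vertex.

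Fix a node that receives a charge. By Lemma A.1(2), its task set $U$ and the task sets of its children are the same for all patterns charged to it. By Lemma A.1(3), the milestones in each of these sets are consecutive. We show that these sets determine the status of almost every job. Let $x$ have window $(l,r)$. Each of the following cases uses Lemma A.1(3).

**Case 1:** $x\notin U$. Let $U$ contain the milestones $c_p,\dots,c_q$. Since $q-p+1\ge t+h$, we have $p\le t+1<r$ and $q\ge t+h>l$. Since $r-l-1<t+h$, we cannot have both $l<p$ and $r>q$.

If $l\ge p$, then $c_l,c_{l+1}\in U$. Hence $x$ follows $c_{l+1}$ and is late. If $r\le q$, then $c_{r-1},c_r\in U$. Hence $x$ precedes $c_{r-1}$ and is early. Every job outside $U$ is therefore determined.

**Case 2:** $x$ belongs to a child $S$ whose milestones are $c_p,\dots,c_q$. If $l+1<p$, then $c_{l+1}$ precedes all of $S$, so $x$ is late. If $r-1>q$, then $c_{r-1}$ follows all of $S$, so $x$ is early.

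The remaining windows satisfy $p-1\le l$ and $r\le q+1$. They exist only if $S$ has at least $t$ milestones. As $2t+h<3t$, at most two children have that many. In such a child, the number of remaining windows with $r-l=t+d$ is at most $h+1-d$, because $q-p+1\le t+h-1$. Summing over $1\le d\le h$ and over the two children leaves at most $h(h+1)$ windows.

**Case 3:** $x$ belongs to a child $S$ without milestones. Let $l^*$ be the largest left end and $r^*$ the smallest right end among the windows of jobs in $S$. All of $S$ lies between $c_{l^*}$ and $c_{r^*}$. Thus $x$ is late if $l<l^*$, and early if $r>r^*$. Only the window $(l^*,r^*)$ remains. There are at most $j-2$ such children.

Altogether, at most $g(h(h+1)+j-2)$ jobs are undetermined. The node is therefore charged with at most $2^{g(h(h+1)+j-2)}$ patterns, and the bound follows. □

We now prove the two theorems, using Observation A.2 to reach exactly $k$ tasks.

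*Proof of Theorem 3.2.* Take $h=1$, $j=2$ and $t=g=\lfloor\sqrt k\rfloor-1$. The network has $(t+1)^2\le k$ tasks. The exponent in Lemma A.3 is
$$t(t-2)\ge(\sqrt k-2)(\sqrt k-4)\ge k-6\sqrt k.\qquad\square$$

*Proof of Theorem 3.5.* Take $g=1$, $h=\lfloor k^{1/3}\rfloor$ and $t=\lfloor(k-h)/(h+2)\rfloor$. The network has $th+2t+h\le k$ tasks, and $h<t$ for large $k$. Moreover, $th=k-O(k^{2/3})$ and $h(h+1)=O(k^{2/3})$. Apply Lemma A.3. □

### Appendix A.2 - Proof of Theorem 3.4

Fix a maximal collection of disjoint comparable pairs in $P$, and let $m$ be the number of pairs. Call the $2m$ paired tasks *milestones* and the other $n=k-2m$ tasks *jobs*. By maximality, no two jobs are comparable.

A *reduction* of $w\in\mathrm{Lin}(P)$ deletes its letters one at a time. Each deleted letter must be first in the remaining word, last in it, or isolated in the remaining set of tasks.

**Lemma A.4.** Suppose that every $w\in\mathrm{Lin}(P)$ has a reduction whose remaining sets, including $V$ and $\emptyset$, all belong to a family $\mathcal F$. Then a non-recursive concurrent program of size $O(k|\mathcal F|)$ expresses $P$.

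*Proof.* Let $p_\emptyset=\mathbf{null}$. For nonempty $U\in\mathcal F$, let $p_U$ be the choice among the following expressions, taken over all $x\in U$ with $U-x\in\mathcal F$:

- $x;p_{U-x}$, if $x$ is minimal in $U$;
- $p_{U-x};x$, if $x$ is maximal in $U$;
- $x\parallel p_{U-x}$, if $x$ is isolated in $U$.

An empty choice is **fail**. By induction, all traces of $p_U$ lie in $\mathrm{Lin}(U)$. Reading a reduction of $w$ backwards shows that $w$ is a trace of $p_V$. □

**Lemma A.5.** There is a family as in Lemma A.4 with
$$|\mathcal F|\le k^{O(1)}\,2^{\,k+2m-n/(2m+1)}.$$

*Proof.* Fix a numbering of the jobs, and let $w\in\mathrm{Lin}(P)$. The *trigger* of a job is the last of its predecessors in $w$, or a special symbol *start* if it has none. Some trigger $c$ is shared by at least $n/(2m+1)$ jobs. Let $G$ be the set of all jobs with trigger $c$.

The set $G$ is determined by $c$ and the set of milestones before $c$ in $w$. As $w$ varies, there are thus at most $(2m+1)4^m$ possibilities for $G$.

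Reduce $w$ in two stages.

1. Delete letters from the left, up to and including $c$. Delete nothing if $c$ is *start*.
2. While letters remain, delete the lowest-numbered isolated member of $G$ if there is one. Otherwise delete the last letter.

Throughout Stage 1, the remaining set $U$ contains $G$. In Stage 2, members of $G$ have no remaining predecessor, so they are deleted only when isolated. Consequently, whenever no remaining member of $G$ is isolated in Stage 2,
$$U\cap G=\{x\in G: x\text{ has a successor in }U\}.$$
The right-hand side depends only on $G$ and the milestones in $U$.

Call these sets, together with the sets of Stage 1, *regular*. For a given $G$ there are at most $2\cdot4^m2^{n-|G|}$ regular sets.

Every other remaining set arises from the most recent regular set by deleting at most one letter and then some number of isolated members of $G$, in their fixed order. This multiplies the count by at most $(k+1)^2$. In total,
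$$|\mathcal F|\le 2(2m+1)(k+1)^2\,16^m\,2^{\,n-n/(2m+1)},$$
and $4m+n=k+2m$. □

*Proof of Theorem 3.4.* Suppose first that $m\ge\sqrt k/3$. Reduce every word from the left. The remaining sets are complements of ideals, and each pair meets an ideal in one of three ways. Hence
$$|\mathcal F|\le3^m2^n=2^k(3/4)^m\le2^{k-0.138\sqrt k}.$$

If $m<\sqrt k/3$, then $n/(2m+1)\ge\frac32\sqrt k-O(1)$. Lemma A.5 gives $|\mathcal F|\le k^{O(1)}2^{k-\frac56\sqrt k}$.

In both cases Lemma A.4 gives size at most $2^{k-\sqrt k/8}$ for large $k$. □

### Appendix A.3 - Proof of Theorem 4.1

Keep the pairs, milestones and jobs of Appendix A.2. Let $\varphi=(1+\sqrt5)/2$, so that $\varphi^2=\varphi+1$. For $U\subseteq V$, let $W(U)$ be the product of the following weights.

| Object in $U$ | Weight |
|---|---|
| a complete pair | $2\varphi$ |
| a milestone whose partner is outside $U$ | $2$ |
| a job with both a predecessor and a successor in $U$ | $\sqrt{2\varphi}$ |
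| a job with only one of these | $\varphi$ |
| a job isolated in $U$ | $1$ |

We have $W(V)^2\le(2\varphi)^k$. The weight of a job cannot increase when $U$ shrinks.

**Lemma A.6.** Suppose that no job of $U$ is isolated in $U$. Then
$$\sum_{I\text{ ideal of }U}W(I)\,W(U\setminus I)\le W(U)^2,$$
and each summand is at most $W(U)^{6/5}$.

*Proof.* First fix which milestones belong to $I$. Since the jobs are mutually incomparable, the sum over their placements factors into one sum per job.

If a job has a predecessor in $U\setminus I$ or a successor in $I$, at most one side is available to it. It then contributes at most its weight in $U$. Otherwise it keeps only its predecessors when placed in $I$, and only its successors when placed outside $I$. It then contributes $\varphi+1$ if its weight in $U$ is $\varphi$, and $2\varphi$ if its weight is $\sqrt{2\varphi}$. In every case the contribution is at most the square of its weight.

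Now sum over the placements of the milestones. A milestone without its partner contributes $2+2=2^2$. A pair has at most three placements, which contribute $2\varphi+2\varphi+4=(2\varphi)^2$. This proves the inequality.

Finally, compare a single summand with $W(U)$. The only factor that can grow is that of a separated pair, which changes from $2\varphi$ to $4\le(2\varphi)^{6/5}$. All weights are at least $1$, so the second claim follows. □

*Proof of Theorem 4.1.* We define a procedure-free program $E(U)$ expressing $U$, starting with $E(\emptyset)=\mathbf{null}$. The isolated jobs of $U$ are removed and interleaved with the program for the rest. This adds at most $2k$ nodes and does not change $W$. So assume that $U$ is nonempty and has no isolated job.

Call a partition $(I,\{x\},K)$ of $U$ *balanced* if $I$ and $I\cup\{x\}$ are ideals and
$$W(I)\le W(U\setminus I),\qquad W(K)\le W(U\setminus K).$$
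The sets $I$ and $K$ may be empty. Let $E(U)$ be the choice, over all balanced partitions, of $E(I);x;E(K)$.

All traces of $E(U)$ lie in $\mathrm{Lin}(U)$. Conversely, let $w\in\mathrm{Lin}(U)$. Take the shortest nonempty prefix of $w$ whose weight is at least that of the remaining suffix $K$. Let $x$ be its last letter and $I$ the set of its other letters. By minimality, or because $W(\emptyset)=1$, this partition is balanced. Thus $E(U)$ expresses $U$.

For a balanced partition,
$$W(I)^2\le W(I)W(U\setminus I),\qquad W(K)^2\le W(U\setminus K)W(K).$$
Each ideal occurs at most $k$ times as $I$ and at most $k$ times as $U\setminus K$. Lemma A.6 therefore gives
$$\sum_{\text{balanced}}\big(W(I)^2+W(K)^2\big)\le2k\,W(U)^2,
\qquad W(I),W(K)\le W(U)^{3/5}.$$

A set of weight less than $2$ has no milestones, so it consists of isolated jobs. The recursion thus has depth $O(\log k)$.

At the bottom of the recursion, the size is at most $2k+1$. Suppose that every subproblem $U'$ of $U$ has size at most $D\,W(U')^2$, where $D\ge1$. Each partition adds at most four nodes, so $E(U)$ has size at most
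$$2k+2k(D+2)W(U)^2\le8kD\,W(U)^2.$$
Hence $E(V)$ has size at most $k^{O(\log k)}W(V)^2\le k^{O(\log k)}(1+\sqrt5)^k$. □

### Appendix A.4 - Proof of Theorem 4.3

Let $g=\lceil\sqrt{\log_2k}\,\rceil$ and $t=\lfloor(k-2)/(g+2)\rfloor$. The network $A(t,g)$ has at most $k$ tasks, of which $n=gt=k-o(k)$ are jobs. By Observation A.2 it suffices to consider this network. Fix a procedure-free program of size $s$ expressing it. We may assume $s\le4^k$.

Put
$$\alpha=\frac{\sqrt3}{2(1+\sqrt3)},\qquad e=\lfloor\alpha n\rfloor,\qquad N=\frac{n!}{e!\,e!\,(n-2e)!}.$$
Since $1-2\alpha=1/(1+\sqrt3)$, Stirling's formula gives
$$N\ge n^{-O(1)}(1+\sqrt3)^n(4/3)^e.\tag{1}$$

We draw a random ordering $w$ as follows. Choose uniformly one of the $N$ divisions of the jobs into $e$ *early*, $e$ *late* and $n-2e$ *middle* jobs. Then choose independent uniform orders of the $a_i$, of the $b_i$, and of the middle jobs. The word $w$ consists of:

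1. the $a_i$, each immediately followed by the early jobs of its group;
2. the task $a$, the middle jobs, and the task $b$;
3. the $b_i$, each immediately preceded by the late jobs of its group.

Within a group, early jobs and late jobs appear in a fixed order. For each $w$, fix an unfolding $T$ of which it is a trace.

Consider the path from the root to an action leaf of $T$. Each composition on the path has one argument off the path. Call the task set of that argument a *left set* if it is the first argument of a sequence, a *right set* if it is the second, and a *parallel set* otherwise. These sets partition the other tasks. Since the program is a tree, Lemma A.1(2) shows that the program leaf determines all of them, with their kinds and positions on the path.

An early job is *stray* if it is not in a left set of the path to $a$. A late job is *stray* if it is not in a right set of the path to $b$.

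**Lemma A.7.** With probability at least $1/2$, there are only $O(k/\sqrt{\log k})$ stray jobs.

*Proof.* Every $a_i$ belongs to a left set of the path to $a$. Define the *rank* of the leaf of $a$ to be the number of left sets containing some $a_i$. Define the rank of the leaf of $b$ symmetrically.

Left sets occur in $w$ in their order along the path. A leaf of rank $r$ therefore fixes the relative order of $r$ particular milestones, and is used with probability at most $1/r!$. Let $r_0$ be least with $r_0!\ge2\cdot4^k$, so that $r_0=O(k/\log k)$. By a union bound over the leaves, both ranks are below $r_0$ with probability at least $1/2$.

Let $x$ be a stray early job of group $i$, and let $S$ be the left set containing $a_i$. Since $x\notin S$ and $a_i<x$, Lemma A.1(3) shows that $x$ follows all of $S$. No milestone lies between $a_i$ and $x$ in $w$, so $a_i$ is the last milestone of $S$.

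Each left set thus accounts for at most one group with stray early jobs. The same argument applies to late jobs. When both ranks are below $r_0$, there are at most $2r_0g$ stray jobs. □

The lowest common ancestor $v$ of $a$ and $b$ in $T$ is a sequence. Partition the tasks into three sets:

- $L$, the tasks in the first argument of $v$ or in a left set above $v$;
- $R$, the tasks in the second argument of $v$ or in a right set above $v$;
- $Z$, the tasks in a parallel set above $v$.

Every task of $L$ precedes every task of $R$ in $<_T$. Since $a\in L$ and $b\in R$, no job in $L$ is late and no job in $R$ is early. Either of the two leaves, that of $a$ or that of $b$, determines $L$, $R$ and $Z$.

Let $u$ and $u'$ be the numbers of middle jobs in $L$ and $R$, respectively. The *code* of $w$ consists of the set of stray early jobs, the set of stray late jobs, and one program leaf. This leaf is that of $a$ if $u\ge u'$, and that of $b$ otherwise.

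**Lemma A.8.** Every code has probability at most $n^{O(1)}(1+\sqrt3)^{-n}$.

*Proof.* By symmetry, assume that the code contains the leaf of $a$, so that $u\ge u'$.

The early jobs are exactly the jobs in left sets of this leaf, together with the stray early jobs. The code therefore determines the early jobs, and hence the middle jobs in $L$. Every late job in $Z$ is stray, so the code also determines the status of every job in $Z$. It follows that it determines the number $e'\le e$ of late jobs in $R$, and the number $u'$.

At most $\binom{e'+u'}{u'}\le\binom{e+u'}{u'}$ of the $N$ divisions are thus consistent with the code. For each of them, the $u$ middle jobs in $L$ must precede the $u'$ middle jobs in $R$. This has probability
$$\binom{u+u'}{u'}^{-1}\le\binom{2u'}{u'}^{-1}\le(n+1)4^{-u'}.$$
The probability of the code is therefore at most
$$\frac{n+1}{N}\binom{e+u'}{u'}4^{-u'}
\le\frac{n+1}{N}\sum_{i\ge0}\binom{e+i}{i}4^{-i}
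=\frac{n+1}{N}\Big(\frac43\Big)^{e+1}.$$
Now apply (1). □

*Proof of Theorem 4.3.* There are at most $s\,2^{o(k)}$ codes with $O(k/\sqrt{\log k})$ stray jobs. By Lemmas A.7 and A.8,
$$\tfrac12\le s\,2^{o(k)}(1+\sqrt3)^{-n}.$$
Since $n=k-o(k)$, we obtain $s\ge(1+\sqrt3)^{k-o(k)}$. □
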